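# Optimal Bounds for Sparse Variational Gaussian Processes with General Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational Gaussian processes (GPs) are trained with lower bounds that contain one term per observation. For Gaussian noise, it was recently found that these terms can be enlarged at no extra cost. We determine how far this can go for general likelihoods. For every log-concave likelihood there is a largest valid term, given by a scalar convex minimization. It improves the existing bounds for classification and count data, and it shows that the recent regression bound is optimal. For any other likelihood satisfying mild regularity conditions, the standard term cannot be uniformly improved. We then pass beyond this class of bounds with one kernel matrix-vector product. The resulting gap is controlled by the squared off-diagonal residual covariances instead of their trace. For Matérn-$\nu$ kernels in $d$ dimensions, this lowers the number of inducing points that gives a vanishing gap from $N^{d/2\nu}$ to $N^{2d/(4\nu+d)}$. In a high-dimensional classification regime the gap is $o(N)$, while every Gaussian variational approximation, sparse or not, has a gap of order $N$.

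## 1. Introduction

Gaussian processes provide priors over functions for regression, classification and count data. Their hyperparameters are usually learned from the marginal likelihood. With $N$ observations this quantity costs $\mathcal O(N^3)$ under Gaussian noise, and for other likelihoods it has no closed form.

The sparse variational GP (SVGP) replaces it by a lower bound built from $M\ll N$ inducing variables (Titsias, 2009; Hensman et al., 2013, 2015a). Apart from a KL term, the bound is a sum over observations. Each summand sees only one output and the conditional mean and variance of one function value. We call such bounds *per-datum* bounds. This structure gives the $\mathcal O(NM^2)$ cost and permits minibatch training.

Titsias (2025) and Bui et al. (2025) showed that the usual summand is not the best one for Gaussian noise. Their work leaves three questions open. Can the summand be enlarged further? What is the correct analogue for other likelihoods, for which Titsias obtains only one shared variance parameter? And, as Titsias asks, can tighter bounds improve the convergence rates of Burt et al. (2020)? We answer all three.

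1. For every log-concave likelihood we find the pointwise largest valid per-datum bound (Theorem 3.2).
2. Among regular likelihoods, the standard per-datum bound can be uniformly improved *if and only if* the likelihood is log-concave (Theorem 3.5).
3. No per-datum bound improves the exponent in the number of inducing points needed for Matérn kernels. An explicit correction of the optimal bound does improve it, for both regression and classification (Theorem 3.6 and Corollary 5.1). With $M=o(N)$, the corrected bound can also beat every non-sparse Gaussian variational bound by a multiple of $N$ (Corollary 5.2).

Our starting point is that the regression bound is the quadratic case of a non-centered Gaussian correlation inequality. We prove that inequality together with a reverse inequality, using one maximum principle for both.

Section 2 defines the class of bounds and Section 3 states the main results. Section 4 discusses earlier work, Section 5 works out three examples, and Section 6 concludes. Proofs are in the appendices.

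## 2. Background

Let $f$ be a GP with an arbitrary mean function and kernel $k$. Let $\mathbf f=(f_i)_{i\le N}$ be its values at the training inputs, with covariance $\mathbf K_{\mathbf{ff}}$. The outputs follow $p(\mathbf y|\mathbf f)=\prod_ip(y_i|f_i)$. We assume $p(y|f)>0$ and write $\ell(y,f)=\log p(y|f)$.

The likelihood is *log-concave* if every $\ell(y,\cdot)$ is concave. Gaussian, probit, logistic, Poisson and Laplace likelihoods are examples. It is *$L$-smooth* if every $\ell(y,\cdot)$ is $C^2$ with $-L\le\ell''\le0$. The first three examples have $L=\sigma^{-2}$, $1$ and $1/4$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Per-Datum Bounds

The inducing variables $\mathbf u$ are $M$ values, or other linear functionals, of $f$, with invertible covariance. Then
$$p(\mathbf f|\mathbf u)=\mathcal N(\boldsymbol\mu,\mathbf R),\qquad \mathbf R=\mathbf K_{\mathbf{ff}}-\mathbf Q_{\mathbf{ff}},\qquad \mathbf Q_{\mathbf{ff}}=\mathbf K_{\mathbf{fu}}\mathbf K_{\mathbf{uu}}^{-1}\mathbf K_{\mathbf{uf}},$$
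where $\boldsymbol\mu$ is affine in $\mathbf u$. Put $r_i=R_{ii}$, and let $\mathbf O$ be the off-diagonal part of $\mathbf R$.

A *rule* is a measurable function $\chi(y,\mu,r)$. It defines the objective
$$\mathcal F_\chi(q)=\sum_{i=1}^N\mathbb E_{q(\mathbf u)}\,\chi(y_i,\mu_i,r_i)-\mathrm{KL}[q(\mathbf u)\|p(\mathbf u)].\tag{1}$$
The rule is *valid* for a likelihood if $\mathcal F_\chi(q)\le\log p(\mathbf y)$ for all GP priors, data sets, inducing variables and $q$. Equivalently,
$$\sum_i\chi(y_i,\mu_i,R_{ii})\le\log\mathbb E_{\mathcal N(\boldsymbol\mu,\mathbf R)}\prod_ip(y_i|f_i)\quad\text{for all }N,\ \mathbf y,\ \boldsymbol\mu,\ \mathbf R\succeq0.\tag{2}$$
Indeed, (2) implies validity by Jensen's inequality in $\mathbf u$. For the converse, take $\mathbf u$ independent of $\mathbf f$ and $q(\mathbf u)=p(\mathbf u)$.

The *gap* of a bound is its distance from $\log p(\mathbf y)$. The *collapsed* bound is its supremum over all distributions $q(\mathbf u)$. For (1), this supremum is $\log\mathbb E_{p(\mathbf u)}\exp\sum_i\chi(y_i,\mu_i,r_i)$.

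Standard SVGP uses the rule
$$\bar\ell(y,\mu,r)=\mathbb E_{\mathcal N(f|\mu,r)}\,\ell(y,f).$$
Titsias (2025) replaces $p(\mathbf f|\mathbf u)$ in the variational distribution by $\mathcal N(\boldsymbol\mu,\mathbf R^{1/2}\mathrm{diag}(v_i)\mathbf R^{1/2})$. For Gaussian noise this leads to the larger rule
$$\log\mathcal N(y|\mu,\sigma^2)-\tfrac12\log(1+r/\sigma^2).\tag{3}$$
For other likelihoods he uses $\bar\ell(y,\mu,vr)-\frac12(v-1-\log v)$, with one $v$ shared by all observations.

**Remark 2.1.** Bui et al. (2025) keep one variance factor per observation for non-Gaussian likelihoods too. Maximizing each summand separately gives
$$\chi_{\rm var}(y,\mu,r)=\sup_{v>0}\left\{\bar\ell(y,\mu,vr)-\tfrac12(v-1-\log v)\right\}.\tag{4}$$
The marginal variances of the distribution above are not $v_ir_i$ in general, so that construction does not show that (4) is valid. We will see exactly when it is.

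## 3. Proposed Method: Optimal Bounds

For a log-concave likelihood define
$$\psi(y,\mu,r)=\min_{a\in\mathbb R}\ \log\mathbb E_{\mathcal N(f|\mu,r)}\left[p(y|f)\,e^{-a(f-\mu)}\right].\tag{5}$$
The function being minimized is convex. Let $z(y,\mu,r)=\log\mathbb E_{\mathcal N(f|\mu,r)}\,p(y|f)$. Completing the square gives
$$\psi(y,\mu,r)=\min_a\left\{z(y,\mu-ra,r)+\tfrac12ra^2\right\}.\tag{6}$$
By Lemma A.1, $\psi$ is also the maximum of $\mathbb E_q\,\ell(y,f)-\mathrm{KL}[q\|\mathcal N(\mu,r)]$ over all distributions $q(f)$ with mean $\mu$.

Thus each observation chooses its own marginal, of any shape. These marginals need not come from any joint distribution with finite divergence from the prior. The next lemma shows that summing the terms nevertheless gives a lower bound, and it limits the loss.

**Lemma 3.1.** *For a log-concave likelihood and $\boldsymbol\beta\in\mathbb R^N$, let*
$$J(\boldsymbol\beta)=\sum_i\psi\big(y_i,\mu_i+(\mathbf R\boldsymbol\beta)_i,r_i\big)-\tfrac12\boldsymbol\beta^\top\mathbf R\boldsymbol\beta .$$
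*Then $\sup J\le\log p(\mathbf y|\mathbf u)$. If the likelihood is $L$-smooth, then also*
$$\log p(\mathbf y|\mathbf u)\le\sup J+\tfrac14L^2\|\mathbf O\|_F^2 .$$

The first inequality is a form of the centered Gaussian correlation inequality (see Section 4). Setting $\boldsymbol\beta=0$ gives the validity part of our first main result.

**Theorem 3.2.** *For every log-concave likelihood, $\psi$ is valid, and every valid rule $\chi$ satisfies $\chi\le\psi$ at every $(y,\mu,r)$.*

**Remark 3.3.** For Gaussian noise the minimizer in (6) is $a=(y-\mu)/\sigma^2$, and $\psi$ equals (3). The regression bound of Titsias (2025) is therefore the best possible per-datum bound. In general $\psi\ge\chi_{\rm var}\ge\bar\ell$, so (4) is valid for log-concave likelihoods. The maximizing marginal is proportional to $p(y|f)e^{-af}\mathcal N(f|\mu,r)$. Hence $\psi>\chi_{\rm var}$ whenever $r>0$ and $\ell(y,\cdot)$ is not a polynomial of degree at most two.

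**Remark 3.4.** The proof of validity allows $f_i$ to be a vector, with $a$ a vector and $r$ a covariance matrix in (5). It therefore covers softmax classification and blocks of observations. With Gaussian noise, the block version is the bound of Bui and Titsias (2025).

### 3.1 Minibatch Training and Predictions

For Gaussian $q(\mathbf u)$, each expectation in $\mathcal F_\psi$ is one-dimensional. The only change to SVGP is to solve (6) at each quadrature node or sample. For the probit likelihood this needs no further integration, since $z=\log\Phi(y\mu/\sqrt{1+r})$. Gradients follow from the envelope theorem. In particular, $\partial_\mu\psi$ is the minimizer $a$ when $r>0$. The linear algebra is unchanged, for full batches and for minibatches.

Appendix A.3 exhibits a conditional $q(\mathbf f|\mathbf u)$ with mean $\boldsymbol\mu$ whose evidence lower bound (ELBO) is at least $\mathcal F_\psi$. The gap therefore bounds the KL divergence from an actual approximation to the posterior. The predictive mean of that approximation is given by the usual SVGP formula.

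### 3.2 Likelihoods That Are Not Log-Concave

Call a likelihood *regular* if it satisfies three conditions:

- The law of $y$ is not the same for all $f$.
- Each $p(y|\cdot)$ is continuous and has finite limits at $\pm\infty$.
- $|\ell(y,f)|\le C_ye^{C_y|f|}$ for some constants $C_y$.

All the likelihoods named so far are regular. So are Student-$t$ noise, Gaussian mixture noise, classification with label flips, and zero-inflated Poisson counts.

**Theorem 3.5.** *For a regular likelihood, there is a valid rule $\chi\ge\bar\ell$ with $\chi\ne\bar\ell$ if and only if the likelihood is log-concave.*

A failure of concavity for a single output value thus has a global effect. A valid rule that exceeds $\bar\ell$ anywhere, even at another output value, must fall below it somewhere else. In particular, (4) is invalid for every regular likelihood that is not log-concave, because it dominates $\bar\ell$ and exceeds it wherever $r\,\partial_r\bar\ell\neq0$.

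### 3.3 A Second-Order Bound

To improve on $\mathcal F_\psi$ we must use $\mathbf O$. By Lemma 3.1 any $\boldsymbol\beta$ gives a bound, and $\boldsymbol\beta$ may depend on $\mathbf u$. We take the value that is optimal when $\mathbf O=0$:
$$\alpha_i=\partial_\mu z(y_i,\mu_i,r_i),\qquad \mathcal G(q)=\mathbb E_{q(\mathbf u)}J(\boldsymbol\alpha)-\mathrm{KL}[q(\mathbf u)\|p(\mathbf u)].\tag{7}$$
This adds no variational parameters.

**Theorem 3.6.** *For every log-concave likelihood, $\mathcal G(q)\le\log p(\mathbf y)$. If the likelihood is $L$-smooth, then for all $\mathbf y$ and $\mathbf u$,*
$$0\le\log p(\mathbf y|\mathbf u)-J(\boldsymbol\alpha)\le\tfrac14L^2\|\mathbf O\|_F^2+\tfrac12L^2\|\mathbf R\|\,|\mathbf O\boldsymbol\alpha|^2.\tag{8}$$
*If in addition the inducing variables are fixed and $\mathbf y$ is drawn from the model, then*
$$\mathbb E\Big[\log p(\mathbf y)-\sup_q\mathcal G(q)\Big]\le\tfrac12(1+L\|\mathbf R\|)^2L^2\|\mathbf O\|_F^2.\tag{9}$$

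The corresponding estimate for standard SVGP is $L\operatorname{tr}\mathbf R$ (Appendix C.1). The right side of (9) is of second order in $\mathbf R$, and it vanishes whenever $\mathbf R$ is diagonal.

Given a sample of $\mathbf u$, computing $\boldsymbol\alpha$ costs $\mathcal O(NM^2)$. The quantity $J(\boldsymbol\alpha)$ is the sum over $i$ of
$$\psi\big(y_i,\mu_i+(\mathbf R\boldsymbol\alpha)_i,r_i\big)-\tfrac12\alpha_i(\mathbf R\boldsymbol\alpha)_i,$$
and each term needs one row of the kernel matrix. Sampling $b$ rows gives an unbiased estimate of $\mathcal G$ in time $\mathcal O(NM^2+Nb)$. This matches the cost of the collapsed regression bound for $b\le M^2$, though it exceeds the cost of a minibatch step. Replacing $\boldsymbol\alpha$ by $\tau\boldsymbol\alpha$ and optimizing the scalar $\tau$ gives a bound above both $\mathcal F_\psi$ and $\mathcal G$.

## 4. Related Work

Besides the bounds of Section 2, Artemev et al. (2021) tighten the regression bound with conjugate gradients. Decoupled methods enrich the variational mean (Cheng and Boots, 2017; Salimbeni et al., 2018). The shift in (7) belongs to this line of ideas, but it is an explicit function of $\mathbf u$ and is combined with non-Gaussian marginals. Free-form $q(\mathbf u)$ was used by Hensman et al. (2015b).

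The rule $z$ is the FITC likelihood (Snelson and Ghahramani, 2006; Naish-Guzman and Holden, 2007), which does not give a lower bound. Equation (6) identifies the smallest per-datum correction that makes it one. Mean-constrained free energies such as (5) are familiar from mean-field treatments of GP classification (Opper and Winther, 2000). Lacker et al. (2024) bound the error of product approximations to log-concave measures through mixed derivatives of the log density. Here those derivatives would involve $\mathbf R^{-1}$, which sparse methods cannot afford.

Royen (2014) proved the Gaussian correlation inequality for symmetric convex sets. Nakamura and Tsuji (2025) extended it to centered sets and log-concave functions; see also Milman et al. (2026). Mulgund (2026) combines the centered inequality with a Gaussian change of measure. The preprint arXiv:2612.29273 gives a stochastic proof of an entropic dual form, and arXiv:2612.45918 removes centering conditions through the Laplace transform.

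We therefore do not claim the first half of Lemma 3.1 as a new probabilistic inequality. We prove it because the same argument gives the second half. The flow we use is the equation of Wetterich (1993), which is closely related to stochastic localization (Eldan, 2013).

## 5. Examples

The examples below are analytic. We report no numerical experiments.

### 5.1 Probit Classification

Let all $r_i=r$. Suppose a fixed fraction $\pi\in(0,1)$ of the observations has $\mu_i=0$, and let $y_i\mu_i\to\infty$ for the others. As $r\to\infty$, the average summand behaves as follows.

| Rule | Average summand |
|---|---|
| Standard SVGP | $-(1+o(1))\,\pi r/4$ |
| Best shared $v$ | $-\frac12\log r+O(1)$ |
| $\psi$ | $-\frac\pi2\log r+O(1)$ |

The first row follows from $\log\Phi(f)\sim-f^2/2$ as $f\to-\infty$. In the other two rows, $v=1/r$ gives the lower estimates. The upper estimates follow from $\bar\ell(y,0,s)\le-s/4$ and from taking $a=y$ in (5). A shared $v$ charges every observation for a variance reduction that only the ambiguous ones need.

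### 5.2 Matérn Kernels

**Corollary 5.1.** *Take a zero-mean Matérn-$\nu$ prior, i.i.d. inputs with bounded density on $[0,1]^d$, outputs drawn from the model, and $M=\lfloor N^\gamma\rfloor$ with $0<\gamma<1$. Let the likelihood be $L$-smooth, with $\sup_{y,\,|f|\le T}\ell''(y,f)<0$ for each $T$. The following hold in probability for the collapsed bounds.*

*(a) If $\gamma<d/(2\nu)$, the gap of every valid per-datum bound tends to infinity, for any inducing variables chosen as a function of the inputs.*

*(b) If $\gamma>d/(2\nu)$, a grid of at most $M$ inducing points makes the gap of standard SVGP tend to zero.*

*(c) If $\gamma>2d/(4\nu+d)$, such a grid makes the gap of $\mathcal G$ tend to zero.*

Gaussian, probit and logistic likelihoods satisfy the assumptions. For $\nu=3/2$ the exponent falls from $2/3$ to $1/2$ when $d=2$. When $d=3$, no per-datum bound works for any $\gamma<1$, while $\mathcal G$ works for every $\gamma>2/3$. The gain in this example comes from the shift of the mean.

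For Gaussian noise the optimal $q(\mathbf u)$ is Gaussian. For other likelihoods, restricting $q(\mathbf u)$ adds its KL divergence from the optimal choice to the gap. Part (a) does not cover inducing variables chosen after seeing the outputs, which can behave differently (Xun, 2026).

### 5.3 Nearly Diagonal Residuals

In high dimensions the residual variances stay large while the residual correlations vanish. This happens for smooth inner-product kernels on a $d$-dimensional sphere when $N$ grows like a non-integer power of $d$ (Ghorbani et al., 2021), with low-degree spherical harmonics as inducing variables. Here the non-Gaussian marginals are essential.

**Corollary 5.2.** *Consider logistic classification with zero-mean priors satisfying $k(x_i,x_i)\le C_0$, $r_i\ge1/C_0$, $\|\mathbf O\|\to0$ and $M\log N=o(N)$.*

*(a) For every $\mathbf y$, some Gaussian $q(\mathbf u)$ gives $\mathcal G$ a gap of $O(N\|\mathbf O\|^2+M\log N)=o(N)$.*

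*(b) Let $\mathbf y$ be drawn from the model. For every $\epsilon>0$ there is $c>0$ such that, with probability at least $1-\epsilon-o(1)$, the ELBO of every Gaussian $q(\mathbf f)$ has gap at least $cN$. So does every valid per-datum bound with these inducing variables.*

## 6. Conclusions

For log-concave likelihoods there is a best per-datum bound, and it needs only a scalar minimization on top of SVGP. For other regular likelihoods the standard rule admits no uniform improvement. Faster convergence requires off-diagonal information, and one matrix-vector product already gives a second-order gap.

Our optimality statements concern rules that are valid for all priors. They do not exclude better bounds designed for one kernel, and we do not claim that the exponent $2d/(4\nu+d)$ is optimal among all tractable bounds. The effect of the new bounds on learned hyperparameters remains to be measured.

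## A. Proof of Lemma 3.1

### A.1 A flow equation

For a concave $h:\mathbb R^n\to\mathbb R$ and $t>0$, define
$$V^h(m,t)=\inf_{a\in\mathbb R^n}\log\mathbb E_{\xi\sim\mathcal N(0,tI)}\,e^{h(m+\xi)-a\cdot\xi}.$$
For a symmetric matrix $X\preceq0$, put
$$H_t(X)=\frac{\operatorname{tr}(I-tX)^{-1}-n}{2t}.$$
For a function $U(m,t)$ concave in $m$, put $\mathcal DU=\partial_tU-H_t(\nabla_m^2U)$.

**Lemma A.1.**

*(a) $V^h(m,t)$ is the maximum of $\mathbb E_q\,h(m+\xi)-\mathrm{KL}[q\|\mathcal N(0,tI)]$ over centered distributions $q(\xi)$.*

*(b) $V^h$ is smooth, is concave in $m$, and satisfies $\mathcal DV^h=0$.*

*(c) If $h+\frac L2|\cdot|^2$ is convex, then so is $V^h(\cdot,t)+\frac L2|\cdot|^2$, and $h-Lnt/2\le V^h(\cdot,t)\le h$.*

*Proof.* Let $A(\theta,t)=\log\int e^{h(w)+\theta\cdot w-|w|^2/2t}\,dw$. Since $h$ has an affine majorant, $A$ is finite and smooth. Its Hessian in $\theta$ is the covariance $C\succ0$ of the normalized integrand. The integrand has full support, so $\nabla_\theta A$ is a diffeomorphism onto $\mathbb R^n$. Substituting $\theta=m/t-a$ gives
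$$V^h=\min_\theta\{A(\theta,t)-\theta\cdot m\}+\frac{|m|^2}{2t}-\frac n2\log(2\pi t).\tag{10}$$
The minimizer is the $\theta$ for which the mean is $m$, and it depends smoothly on $(m,t)$.

By the Gibbs variational principle, the objective in (a) is at most $\log\mathbb E\,e^{h(m+\xi)-a\cdot\xi}$ for every $a$. Equality holds for the tilted law at the minimizer, and this law is centered. This proves (a).

Differentiating (10) gives
$$\nabla^2V^h=I/t-C^{-1},\qquad\partial_tV^h=\frac{\operatorname{tr}C}{2t^2}-\frac n{2t}.$$
A probability density proportional to a log-concave function times $e^{-|w|^2/2t}$ has covariance at most $tI$ (Brascamp and Lieb, 1976). Hence $V^h$ is concave in $m$. Substituting $C=t(I-t\nabla^2V^h)^{-1}$ proves (b).

For (c), the convexity claim holds for each objective in (a), and hence for their maximum. Jensen's inequality gives $V^h\le h$. The choice $q=\mathcal N(0,tI)$ gives the lower estimate. ∎

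### A.2 A comparison principle

**Lemma A.2.** *Let $U,W$ be smooth on $\mathbb R^n\times(0,1]$ and concave in $m$, with $|U-W|\le Ct$ for a constant $C$. If $\mathcal DU\ge\mathcal DW-\kappa t$ for some $\kappa\ge0$, then $U(\cdot,1)\ge W(\cdot,1)-\kappa/2$.*

*Proof.* Fix $\epsilon>0$ and let
$$D=U-W+\kappa t^2/2+\epsilon|m|^2/2+\epsilon nt.$$
This function extends continuously to $t=0$, where it is nonnegative. It tends to infinity as $|m|\to\infty$, uniformly in $t$. If it is negative somewhere, it therefore attains its minimum at a point with $t>0$. At that point $\partial_tD\le0$ and $\nabla^2U\succeq\nabla^2W-\epsilon I$.

The function $H_t$ is increasing in the matrix order. Also $H_t(X-\epsilon I)\ge H_t(X)-n\epsilon/2$ for $X\preceq0$, as one checks eigenvalue by eigenvalue. So at the minimum
$$\partial_tD\ge H_t(\nabla^2U)-H_t(\nabla^2W)+\epsilon n\ge\epsilon n/2>0,$$
a contradiction. Hence $D\ge0$, and we let $\epsilon\to0$. ∎

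**Lemma A.3.** *For concave $h_1,\dots,h_N:\mathbb R^n\to\mathbb R$ with sum $h$, we have $V^h(\cdot,1)\ge\sum_iV^{h_i}(\cdot,1)$.*

*Proof.* For matrices $A_i\succeq0$ with sum $A$,
$$\operatorname{tr}A(I+A)^{-1}=\sum_i\operatorname{tr}A_i(I+A)^{-1}\le\sum_i\operatorname{tr}A_i(I+A_i)^{-1}.$$
Taking $A_i=-tX_i$ gives $H_t(\sum_iX_i)\ge\sum_iH_t(X_i)$. Hence $W=\sum_iV^{h_i}$ satisfies $\mathcal DW\le0=\mathcal DV^h$. If the $h_i$ have Lipschitz gradients, Lemma A.1(c) gives $|V^h-W|\le Ct$, and Lemma A.2 applies with $\kappa=0$.

In general, use the Moreau envelopes $h_i^{(k)}(w)=\sup_{w'}\{h_i(w')-\frac k2|w-w'|^2\}$. They are concave, have Lipschitz gradients, and decrease to $h_i$ as $k\to\infty$. For every $a$,
$$\log\mathbb E\,e^{\sum_ih_i^{(k)}(m+\xi)-a\cdot\xi}\ge\sum_iV^{h_i^{(k)}}(m,1)\ge\sum_iV^{h_i}(m,1).$$
Let $k\to\infty$ by dominated convergence, and take the infimum over $a$. ∎

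### A.3 The two inequalities

The case $\mathbf R=0$ is trivial. Otherwise write $\mathbf R=BB^\top$, where $B$ has full column rank $n$ and rows $b_i$. Put $h_i(w)=\ell(y_i,\mu_i+b_i\cdot w)$ and $h=\sum_ih_i$. In the definition of $V^{h_i}$, a component of $a$ orthogonal to $b_i$ only increases the objective. Therefore
$$V^{h_i}(m,t)=\psi(y_i,\mu_i+b_i\cdot m,\,tr_i).$$
With $m=B^\top\boldsymbol\beta$, which ranges over all of $\mathbb R^n$, we obtain
$$J(\boldsymbol\beta)=\sum_iV^{h_i}(m,1)-|m|^2/2.\tag{11}$$
Taking $\theta=0$ in (10) gives $V^h(m,1)-|m|^2/2\le\log p(\mathbf y|\mathbf u)$, with equality at $m=\nabla_\theta A(0,1)$. Thus
$$\log p(\mathbf y|\mathbf u)=\max_m\{V^h(m,1)-|m|^2/2\}.\tag{12}$$
Lemma A.3 now gives the first inequality of Lemma 3.1. By Lemma A.1(a), the expression in braces is the conditional ELBO of a distribution $q(\mathbf f|\mathbf u)$ with mean $\boldsymbol\mu+\mathbf R\boldsymbol\beta$. For $\boldsymbol\beta=0$, this is the distribution mentioned in Section 3.1.

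For the second inequality let $U=\sum_iV^{h_i}$. Lemma A.1 in dimension one shows that $\nabla^2V^{h_i}=-\lambda_ib_ib_i^\top$ with $\lambda_i\in[0,L]$. Let $\Lambda=\mathrm{diag}(\lambda_i)$ and $T=t\Lambda^{1/2}\mathbf R\Lambda^{1/2}$. Split $T$ into its diagonal part $T_d$ and off-diagonal part $T_o$, and put $P=(I+T_d)^{-1}$.

The matrices $T$ and $tB^\top\Lambda B$ have the same nonzero eigenvalues. Hence
$$\mathcal DU=\frac{\operatorname{tr}P-\operatorname{tr}(I+T)^{-1}}{2t}.$$
The resolvent identity gives
$$(I+T)^{-1}=P-PT_oP+PT_o(I+T)^{-1}T_oP.$$
The middle term has trace zero. The last has trace at most $\|T_o\|_F^2\le t^2L^2\|\mathbf O\|_F^2$. So $\mathcal DU\ge-\frac t2L^2\|\mathbf O\|_F^2$. Lemma A.2 with $W=V^h$ yields
$$V^h(\cdot,1)\le U(\cdot,1)+\tfrac14L^2\|\mathbf O\|_F^2.$$
Combining this with (11) and (12) completes the proof. ∎

## B. Proofs of the Theorems

### B.1 Proof of Theorem 3.2

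Validity is the inequality $J(0)\le\log p(\mathbf y|\mathbf u)$.

Now let $\chi$ be valid and fix $(y,\mu,r)$. If $r=0$, then (2) with $N=1$ gives $\chi\le\ell(y,\mu)=\psi$. If $r>0$, take $N\ge2$ and i.i.d. variables $\xi_i\sim\mathcal N(0,s_N)$ with $s_N=rN/(N-1)$. Conditionally on $\sum_i\xi_i=0$, they are jointly Gaussian with mean $0$ and variance $r$.

Fix $a$ and put $c_N=\mathbb E[p(y|\mu+\xi_1)e^{-a\xi_1}]$. Consider the probability density
$$g_N(x)=c_N^{-1}\,p(y|\mu+x)\,e^{-ax}\,\mathcal N(x|0,s_N).$$
It is bounded by a constant $C$ independent of $N$, because $s_N\in[r,2r]$ and $\ell(y,\cdot)$ has an affine majorant. Its $N$-fold convolution $g_N^{*N}$ obeys the same bound. The factors $e^{-a\xi_i}$ multiply to one when $\sum_i\xi_i=0$, so
$$\mathbb E\Big[\prod_ip(y|\mu+\xi_i)\,\Big|\,\sum_i\xi_i=0\Big]=c_N^N\,\frac{g_N^{*N}(0)}{\mathcal N(0|0,Ns_N)}\le c_N^N\,C\sqrt{4\pi Nr}.$$
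By (2), $\chi(y,\mu,r)\le\log c_N+O(N^{-1}\log N)$. Let $N\to\infty$ and then minimize over $a$. ∎

### B.2 Proof of Theorem 3.5

Suppose the likelihood is regular and log-concave. Some $\ell(y,\cdot)$ is nonconstant and bounded above, so it is not affine. Strict Jensen in (5) then gives $\psi>\bar\ell$ for this $y$ and all $r>0$.

Conversely, suppose $\ell(y_0,\cdot)$ is not concave, and let $\chi\ge\bar\ell$ be valid. We show that $\chi=\bar\ell$. For $r=0$ this follows from (2) with $N=1$.

There is an output $y_1$ with $p(y_1|{+\infty})<\sup_fp(y_1|f)$. Otherwise $p(y|f)\le p(y|{+\infty})$ for all $y$ and $f$. Fatou's lemma gives $\int p(y|{+\infty})\,dy\le1$, so all the laws $p(\cdot|f)$ would coincide.

Adding the same function of $y$ to $\ell$ and $\chi$ preserves (2). We may therefore assume from now on that $\sup_f\ell(y,f)=0$ for every $y$. Regularity makes $\bar\ell$ finite and continuous in $(\mu,r)$.

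*Step 1: a necessary condition for validity.* For any finite list $(y_j,\mu_j,r_j)$ with $r_j>0$, and any weights $\pi_j\ge0$, we claim that
$$\sum_j\pi_j\chi(y_j,\mu_j,r_j)\le\sup_{\rho\ge0}\sum_j\pi_j\bar\ell(y_j,\mu_j,\rho r_j).\tag{13}$$

For every $\eta>0$ there are a dimension $n$ and unit vectors $e_1,\dots,e_k\in\mathbb R^n$ with the following property. For every $w\in\mathbb R^n$, the empirical law of the numbers $e_l\cdot w$ is within Kolmogorov distance $\eta$ of $\mathcal N(0,|w|^2/n)$. To see this, take $n$ so large that a coordinate of a uniform unit vector is within distance $\eta/2$ of $\mathcal N(0,1/n)$. Then sample the $e_l$ uniformly and apply the uniform law of large numbers for half-spaces.

Suppose first that the weights are integers. For each pair $(j,l)$, create $\pi_j$ observations with output $y_j$ and latent value $\mu_j+\sqrt{r_j}\,e_l\cdot w$, where $w\sim\mathcal N(0,I_n)$. Put $\ell_T=\max(\ell,-T)$. Bounding the expectation in (2) by a supremum gives
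$$\sum_j\pi_j\chi(y_j,\mu_j,r_j)\le\sup_w\sum_j\frac{\pi_j}k\sum_l\ell_T\big(y_j,\mu_j+\sqrt{r_j}\,e_l\cdot w\big).$$
Each $\ell_T(y_j,\cdot)$ is continuous on $[-\infty,\infty]$, and is thus a uniform limit of step functions with finitely many steps. Letting $\eta\to0$ proves (13) with $\ell_T$ in place of $\ell$ on the right. Homogeneity and continuity extend this to real weights.

The truncated right-hand sums are continuous in $\rho$ on the compact set $[0,\infty]$ and decrease with $T$. Their maxima therefore converge to the maximum of their pointwise limit. At $\rho=\infty$, this limit equals the limit of the untruncated sum as $\rho\to\infty$, possibly $-\infty$. This proves (13).

*Step 2: a list with an interior maximum.* There are $\mu_0$, $r_0>0$ and $g>0$ with
$$\bar\ell(y_0,\mu_0,r_0)=\ell_0+2g,\qquad\text{where }\ell_0=\ell(y_0,\mu_0).$$
Otherwise $\bar\ell(y_0,\mu,r)\le\ell(y_0,\mu)$ everywhere. Gaussian averaging would then show that $\bar\ell(y_0,\mu,r)$ is nonincreasing in $r$. By the heat equation it would be concave in $\mu$, and so would its limit $\ell(y_0,\cdot)$.

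By the choice of $y_1$, there is $\delta>0$ with $\limsup_{r\to\infty}\bar\ell(y_1,\mu,r)\le-\delta$ for every $\mu$. Choose $\pi_1>0$ with $-\pi_1\delta\le\ell_0$. Since $\sup_f\ell(y_1,f)=0$, we can then choose $\mu_1$ and $r_1>0$ with $\pi_1\bar\ell(y_1,\mu_1,r_1)\ge-g$. The function
$$S_0(\rho)=\bar\ell(y_0,\mu_0,\rho r_0)+\pi_1\bar\ell(y_1,\mu_1,\rho r_1)$$
satisfies $S_0(1)\ge\ell_0+g$, $S_0(0)\le\ell_0$ and $\limsup_{\rho\to\infty}S_0(\rho)\le\ell_0$.

So $S_0\le\ell_0+g/2$ outside some compact interval $I\subset(0,\infty)$ containing $1$. Because $\bar\ell\le0$, adding finitely many terms with small enough weights leaves the supremum attained, with all maximizers in $I$.

*Step 3: making the maximizer almost unique.* Put $\zeta(s)=\bar\ell(y_0,\mu_0,s)$. For positive $\rho\ne\rho'$ there is $s>0$ with $\zeta(s\rho)\ne\zeta(s\rho')$. Otherwise iteration and continuity at $0$ would make $\zeta$ constant. Fix $\eta\in(0,1)$. By compactness, finitely many values $s_l$ separate in this way all pairs in $I$ with $|\rho/\rho'-1|\ge\eta$.

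The function
$$\theta\mapsto\max_{\rho\in I}\Big\{S_0(\rho)+\sum_l\theta_l\zeta(s_l\rho)\Big\}$$
is convex. It is therefore differentiable at some $\theta$ with arbitrarily small positive entries. Every maximizer $\rho$ supplies the subgradient $(\zeta(s_l\rho))_l$, so at such a $\theta$ any two maximizers satisfy $|\rho/\rho'-1|<\eta$.

Multiply all variances in the enlarged list by one of these maximizers. We obtain a list whose sum $S(\rho)$ is maximized at $\rho=1$ and has all its maximizers in $(1-\eta,1+\eta)$.

*Step 4: adding an arbitrary observation.* Add any $(y,\mu,r)$ with $r>0$ to this list, with a small weight $\pi>0$. Let $\rho_\pi$ maximize the new sum. By (13) and $\chi\ge\bar\ell$,
$$S(1)+\pi\chi(y,\mu,r)\le S(\rho_\pi)+\pi\bar\ell(y,\mu,\rho_\pi r).$$
Since $S(\rho_\pi)\le S(1)$, we get $\chi(y,\mu,r)\le\bar\ell(y,\mu,\rho_\pi r)$. As $\pi\to0$, the points $\rho_\pi$ stay in a compact set and their limit points maximize $S$. Hence
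$$\chi(y,\mu,r)\le\max_{|\rho-1|\le\eta}\bar\ell(y,\mu,\rho r).$$
Letting $\eta\to0$ finishes the proof. ∎

### B.3 Proof of Theorem 3.6

Validity follows from Lemma 3.1.

Consider (6) at the mean $\mu_i+r_i\alpha_i$. The value $a=\alpha_i$ is stationary, and hence optimal. So $\partial_\mu\psi(y_i,\mu_i+r_i\alpha_i,r_i)=\alpha_i$, which also holds trivially if $r_i=0$. Let $g_i=\partial_\mu\psi(y_i,\mu_i+(\mathbf R\boldsymbol\alpha)_i,r_i)$. By Lemma A.1, $\partial_\mu\psi$ is $L$-Lipschitz, so $|\mathbf g-\boldsymbol\alpha|\le L|\mathbf O\boldsymbol\alpha|$.

The right side of (11) is 1-strongly concave in $m$. Its gradient at $m=B^\top\boldsymbol\alpha$ is $B^\top(\mathbf g-\boldsymbol\alpha)$. Therefore
$$\sup J-J(\boldsymbol\alpha)\le\tfrac12\|\mathbf R\|\,|\mathbf g-\boldsymbol\alpha|^2.$$
Together with Lemma 3.1, this proves (8).

For (9), choose $q(\mathbf u)=p(\mathbf u|\mathbf y)$. The expected gap is then at most the expectation of the right side of (8) under $p(\mathbf u,\mathbf y)$. It remains to estimate $\mathbb E|\mathbf O\boldsymbol\alpha|^2$ for fixed $\mathbf u$.

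Smoothness gives $p(y|f+s)\ge p(y|f)e^{s\ell'(y,f)-Ls^2/2}$. Integrating over $y$ shows that $\mathbb E[e^{s\ell'}|f]\le e^{Ls^2/2}$ for all $s$. Thus
$$\mathbb E[\ell'|f]=0,\qquad\mathbb E[\ell'^2|f]\le L.\tag{14}$$
The function $e^{z(y,\mu,r)}$ is also a normalized likelihood in $\mu$. It satisfies $\partial^2_\mu z\ge-L$, because mixtures of log-convex functions are log-convex. The same argument therefore gives $\mathbb E\alpha_i=0$ and $\mathbb E\alpha_i^2\le L$.

Put $\phi_i(f_i)=\mathbb E[\alpha_i|f_i]$. Then $\phi_i'=\mathbb E[\alpha_i\ell'|f_i]$. Differentiation under the integral is justified by $p(y|f+s)\le p(y|f)e^{s\ell'(y,f)}$ and the exponential moments above. Cauchy–Schwarz and (14) give $\mathbb E\phi_i'^2\le L^2$.

The $\alpha_i$ are independent given $\mathbf f$. The law of total variance and the Gaussian Poincaré inequality give, for every $\mathbf c\in\mathbb R^N$,
$$\operatorname{Var}(\mathbf c\cdot\boldsymbol\alpha)\le L|\mathbf c|^2+\|\mathbf R\|\sum_ic_i^2\,\mathbb E\phi_i'^2\le L(1+L\|\mathbf R\|)|\mathbf c|^2.$$
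Applying this to the rows of $\mathbf O$ gives $\mathbb E|\mathbf O\boldsymbol\alpha|^2\le L(1+L\|\mathbf R\|)\|\mathbf O\|_F^2$. Now (9) follows from $\frac14+\frac12x(1+x)\le\frac12(1+x)^2$ with $x=L\|\mathbf R\|$. ∎

## C. Proofs of the Corollaries

### C.1 Two estimates for per-datum bounds

First consider standard SVGP with an $L$-smooth likelihood. Let $\mathbf f'$ be a second draw from $p(\mathbf f|\mathbf u)$, independent of $(\mathbf f,\mathbf y)$ given $\mathbf u$. Taking $q(\mathbf u)=p(\mathbf u|\mathbf y)$ bounds the expected collapsed gap by
$$\mathbb E\log\frac{p(\mathbf y|\mathbf u)}{p(\mathbf y|\mathbf f)}+\mathbb E\log\frac{p(\mathbf y|\mathbf f)}{p(\mathbf y|\mathbf f')}\le0+\frac L2\,\mathbb E|\mathbf f-\mathbf f'|^2=L\operatorname{tr}\mathbf R,\tag{15}$$
where we used (14). For Gaussian noise this estimate is due to Burt et al. (2020).

Next suppose that $\ell''\le-c<0$ on $[-T-1,T+1]$, uniformly in $y$. For $|\mu|\le T$, concavity gives
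$$\ell(y,\mu+x)-\ell(y,\mu)-\ell'(y,\mu)x\le-\tfrac c2\min(x^2,1).$$
Take $a=\ell'(y,\mu)$ in (5). For $|\mu|>T$, use $\psi\le\ell$. By Theorem 3.2, every valid rule then satisfies
$$\chi(y,\mu,r)\le\ell(y,\mu)-c_T\,r\,\mathbf 1\{|\mu|\le T\}\qquad(0\le r\le r_{\max}),\tag{16}$$
where $c_T>0$ depends only on $c$ and $r_{\max}$.

### C.2 Proof of Corollary 5.1

Let $h\asymp M^{-1/d}$. Since $Nh^d$ grows polynomially, Chernoff's inequality and a union bound over grid cells give the following with probability tending to one: every cube of side $h$ contains at most $C_1Nh^d$ inputs. Here $C_1$ depends only on $d$ and the density bound. We work on such events, conditionally on the inputs.

*Parts (b) and (c).* The reproducing kernel Hilbert space is $H^s$ with $s=\nu+d/2$, up to equivalence of norms. Divide $[0,1]^d$ into cells of side $h$. Put in each cell a scaled copy of a fixed grid that is unisolvent for polynomials of degree less than $\lceil s\rceil$. Choose $h\asymp M^{-1/d}$ so that there are at most $M$ points in total.

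The Bramble–Hilbert lemma, including its fractional version (Dupont and Scott, 1980), and the Sobolev embedding give
$$\sup_{\rm cell}|g|^2\le Ch^{2\nu}|g|^2_{H^s({\rm cell})}$$
for every $g$ that vanishes at the inducing points. The squared seminorms of the cells sum to at most $C\|g\|_{H^s}^2$.

The residual covariance is the reproducing kernel of the subspace of such $g$. Taking suprema over the unit ball of this subspace,
$$r_i=\sup_g g(x_i)^2\le Ch^{2\nu},\qquad\|\mathbf R\|=\sup_g\sum_ig(x_i)^2\le CNh^{d+2\nu}.$$
Thus $\operatorname{tr}\mathbf R\le CN^{1-2\nu\gamma/d}$, and (b) follows from (15). Also
$$\|\mathbf R\|_F^2\le\|\mathbf R\|\operatorname{tr}\mathbf R\le CN^{2-(4\nu+d)\gamma/d}.$$
This bounds both $\|\mathbf O\|_F^2$ and $\|\mathbf R\|^2$, so (c) follows from (9).

*Part (a).* For $h\le1$, the Matérn kernel matrix of any $h$-separated set has smallest eigenvalue at least $ch^{2\nu}$ (Wendland, 2005, Chapter 12). Take $h=c'M^{-1/d}$, with $c'$ so small that every cube of side $2h$ contains at most $N/(4M)$ inputs.

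While at least $N/2$ inputs remain, greedy selection finds an $h$-separated group of $2M$ of them. Removing such groups one at a time produces at least $N/(4M)$ disjoint groups. On each group, the corresponding block of $\mathbf Q_{\mathbf{ff}}$ has a null space of dimension at least $M$. The block of $\mathbf R$ therefore has trace at least $cMh^{2\nu}$. Summing over groups,
$$\operatorname{tr}\mathbf R\ge cNh^{2\nu}/4\to\infty.$$

Let $F(\mathbf y)$ be the collapsed bound of $\psi$, which dominates that of every valid rule. By (16),
$$\int e^{F(\mathbf y)}\,d\mathbf y\le\mathbb E_{p(\mathbf u)}\exp\Big(-c_T\sum_ir_i\mathbf 1\{|\mu_i|\le T\}\Big)\le e^{-c_T\operatorname{tr}\mathbf R/2}+\frac{2k(x,x)}{T^2}.$$
The last step applies Markov's inequality to $\sum_ir_i\mathbf 1\{|\mu_i|>T\}$, using $\mathbb E\mu_i^2\le k(x,x)$. Since $T$ is arbitrary, the integral tends to zero. For every fixed $b$, Markov's inequality now gives
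$$\Pr[\log p(\mathbf y)-F(\mathbf y)\le b]\le e^b\int e^{F(\mathbf y)}\,d\mathbf y\to0.\qquad∎$$

### C.3 Proof of Corollary 5.2

*Part (a).* For the logistic likelihood $|\alpha_i|\le1$. Since $\|\mathbf R\|\le C_0+\|\mathbf O\|$, the error in (8) is $O(N\|\mathbf O\|^2)$, uniformly in $\mathbf y$ and $\mathbf u$.

Whiten the inducing variables, so that $\mathbf u\sim\mathcal N(0,I)$ and $\boldsymbol\mu=A\mathbf u$. The function $\Gamma(\mathbf u)=\log p(\mathbf y|\mathbf u)$ is concave by Prékopa's theorem. It satisfies $\nabla^2\Gamma\succeq-LA^\top A$, because mixtures of log-convex functions are log-convex.

Let $\mathbf u_*$ maximize $\Gamma(\mathbf u)-|\mathbf u|^2/2$, with maximum $\Gamma_*$. Strong concavity gives $\log p(\mathbf y)\le\Gamma_*$. For $q=\mathcal N(\mathbf u_*,(I+LA^\top A)^{-1})$, the lower bound on the Hessian gives
$$\mathbb E_q\Gamma-\mathrm{KL}[q\|p]\ge\Gamma_*-\tfrac12\log\det(I+LA^\top A)\ge\log p(\mathbf y)-\tfrac M2\log(1+LC_0N).$$
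Adding the two errors proves (a).

*Part (b).* Extend a Gaussian $q(\mathbf f)$ to the jointly Gaussian $q(\mathbf f)p(\mathbf u|\mathbf f)$, which has the same ELBO. With $\delta=C_0\|\mathbf O\|\to0$,
$$(1-\delta)\,\mathrm{diag}(r_i)\preceq\mathbf R\preceq(1+\delta)\,\mathrm{diag}(r_i).$$
Hence $p(\mathbf f|\mathbf u)\le e^{o(N)}\prod_i\mathcal N(f_i|\mu_i,r_i')$, where $r_i'=(1+\delta)r_i$. By subadditivity of entropy, the ELBO is at most
$$o(N)+\mathbb E_{q(\mathbf u)}\sum_i\Big\{z(y_i,\mu_i,r_i')-\mathrm{KL}[q(f_i|\mathbf u)\|p_i]\Big\}-\mathrm{KL}[q(\mathbf u)\|p(\mathbf u)],$$
where $p_i(f)\propto p(y_i|f)\,\mathcal N(f|\mu_i,r_i')$.

Each $q(f_i|\mathbf u)$ is Gaussian and no $p_i$ is. The Gaussian laws form a closed set in total variation. By compactness and Pinsker's inequality, the divergence inside the sum is therefore at least some $\kappa_T>0$ whenever $|\mu_i|\le T$.

For per-datum bounds we use (16) instead. In both cases, maximizing over $q(\mathbf u)$ shows that the bound is at most $o(N)+\log W(\mathbf y)$, where, for some $\kappa_T>0$,
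$$W(\mathbf y)=\mathbb E_{p(\mathbf u)}\prod_i\tilde p_i(y_i|\mu_i)\,e^{-\kappa_T\mathbf 1\{|\mu_i|\le T\}}.$$
Here $\tilde p_i$ is a probability distribution on $\{\pm1\}$. It is $e^{z(\cdot,\mu_i,r_i')}$ in the first case and the logistic likelihood in the second. Given $\eta\in(0,1/6)$, choose $T$ so that $\tilde p_i$ gives probability at most $\eta$ to $y\ne\operatorname{sign}\mu_i$ whenever $|\mu_i|>T$.

Let $\mathcal Y$ be the set of label vectors within Hamming distance $3\eta N$ of $\operatorname{sign}(A\mathbf u)$ for some $\mathbf u$, with $\operatorname{sign}0=1$. By Sauer's lemma there are at most $(N+1)^M$ such sign patterns. So $|\mathcal Y|\le e^{NH(3\eta)+o(N)}$, where $H$ is the binary entropy.

Fix $\mathbf u$ and sum the product in $W$ over $\mathbf y\notin\mathcal Y$. There are two cases.

- If at least $\eta N$ indices have $|\mu_i|\le T$, the sum is at most $e^{-\kappa_T\eta N}$.
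- Otherwise, $\mathbf y\notin\mathcal Y$ requires more than $2\eta N$ sign disagreements among the remaining indices. By Hoeffding's inequality the sum is at most $e^{-2\eta^2N}$.

Thus $\sum_{\mathbf y\notin\mathcal Y}W(\mathbf y)\le e^{-c'N}$ for some $c'>0$, and
$$\Pr\big[\mathbf y\notin\mathcal Y,\ W(\mathbf y)\ge e^{-c'N/2}p(\mathbf y)\big]\le e^{-c'N/2}.$$

It remains to choose $\eta$. By Markov's inequality there is $T_0$, depending only on $\epsilon$ and $C_0$, such that with probability at least $1-\epsilon$ at least half of the $|f_i|$ are at most $T_0$. Given such an $\mathbf f$, every label vector has probability at most $(1+e^{-T_0})^{-N/2}$.

Choose $\eta$ with $H(3\eta)<\frac12\log(1+e^{-T_0})$. Then $\Pr[\mathbf y\in\mathcal Y]\le\epsilon+o(1)$. Outside the exceptional events, the gap is at least $c'N/2-o(N)$. ∎
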